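# A facet criterion of uniform LP duality for linear problems of copositive optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform LP duality of a conic system means that every linear cost function bounded below on the feasible set has a solvable Lagrange dual with no gap. For copositive systems, Kostyukova, Tchemisova and Dudina characterized this property by two families of conic inclusions.

We show that the second family can be replaced by a weaker requirement: every facet of the feasible set has an active index that is not immobile. More generally, we find the exact number of linear inequalities that must be appended to a system to obtain uniform LP duality. We deduce that the property is equivalent to the Abadie constraint qualification and to a Lipschitz error bound. Recognizing it is $\Pi_2^{\rm P}$-complete for every fixed number $n\ge2$ of variables. The facet criterion and the counting formula hold for a class of cones that contains the nice, copositive and exponential cones and their products.

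## 1 Introduction

In conic optimization, a linear function is minimized over an affine section of a closed convex cone. Linear programming (LP) and semidefinite programming are the best understood cases. In copositive programming (CoP), the cone consists of the quadratic forms that are non-negative on the non-negative orthant. CoP models many hard combinatorial and quadratic problems. It is also a case of linear semi-infinite programming (SIP), with constraints indexed by a simplex.

The duality theorem of LP does not carry over to these problems: the dual may be unsolvable, and there may be a gap. A system for which neither failure occurs, whatever the cost vector, is said to yield *uniform LP duality*.

For linear SIP, Duffin, Jeroslow and Karlovitz [4] showed that this property amounts to the closedness of a cone generated by the data. Liu and Pataki [9] characterized such closedness for arbitrary cones through facial reduction sequences. More explicit criteria depend on the cone. Pataki [14] found a condition at a single maximum slack that is always necessary, and is sufficient for *nice* cones such as the semidefinite cone.

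The copositive cone is not nice. Kostyukova, Tchemisova and Dudina [8, Theorem 1] proved that a copositive system yields uniform LP duality iff two conditions, I) and II), hold. Condition I) is equivalent to Pataki's. Condition II) asks that each of finitely many vectors belong to a cone generated by a possibly infinite set of constraints. Each of these inclusions is a completely positive feasibility problem.

The aim of this paper is to strengthen that theorem in the following ways.

1. The inclusions in II) can be replaced by the mere existence of a non-immobile active index on each facet of the feasible set (Theorem 1).
2. This criterion is the zero case of an exact formula for the number of linear inequalities needed to restore uniform LP duality (Theorem 2).
3. The criterion also characterizes uniformly bounded dual solutions, the Lipschitz error bound and the Abadie constraint qualification (Theorem 3).
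4. The resulting decision problem is $\Pi_2^{\rm P}$-complete for each fixed $n\ge2$ (Theorem 4).
5. The criterion and the formula extend to a class of cones that covers both [8] and [14], as well as mixed and exponential cone systems (Theorem 5).

We build on immobile indices and on the representation of the feasible set due to Kostyukova and Tchemisova [7], which also underlies [8].

Section 2 states the problem and proves the version of this representation that we need. Section 3 contains the main results, and Section 4 gives equivalent formulations. Complexity is treated in Section 5, examples in Section 6, and other cones in Section 7. Section 8 concludes. Two technical proofs are placed in the Appendix.

## 2 Problem statement and preliminary results

We write $\operatorname{cone}S$ for the convex conic hull of $S$, with $\operatorname{cone}\emptyset=\{0\}$, and $\operatorname{supp}t$ for the support of a vector $t$. The vectors $e_k$ form the standard basis, $e$ is the all-ones vector, $E=ee^\top$, and $A\bullet B=\operatorname{trace}(AB)$. Put
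$$T=\{t\in\mathbb R^p_+:e^\top t=1\},\qquad \mathcal{COP}^p=\{A=A^\top:t^\top At\ge0\ \ \forall t\in T\},\qquad \mathcal{CP}^p=\operatorname{cone}\{tt^\top:t\in T\}.$$

For symmetric matrices $A_0,\dots,A_n$, let $\mathcal A(x)=A_0+\sum_{m=1}^nx_mA_m$. Consider the dual pair
$$\mathbf P:\quad \min\ c^\top x\quad\text{s.t. }\mathcal A(x)\in\mathcal{COP}^p,$$
$$\mathbf D:\quad \max\ -U\bullet A_0\quad\text{s.t. }U\bullet A_m=c_m\ (m=1,\dots,n),\quad U\in\mathcal{CP}^p.$$
Unless stated otherwise, the feasible set $X$ of $(\mathbf P)$ is non-empty.

**Definition 1.** The system $\mathcal A(x)\in\mathcal{COP}^p$ yields *uniform LP duality* if, whenever the optimal value $\mathrm{Val}(\mathbf P)$ is finite, $(\mathbf D)$ has a feasible solution with this value.

For $t\in\mathbb R^p_+$, let $a_t(x)=t^\top\mathcal A(x)t$. The indices *active* at $x\in X$ form the set $T(x)=\{t\in T:a_t(x)=0\}$. The indices in $T_{im}=\bigcap_{x\in X}T(x)$ are *immobile*, and all other indices are *mobile*.

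We work in the space of affine functions on $\mathbb R^n$. Let $\mathcal V(S)$ be the cone of those that are non-negative on a set $S$. Let $L$ be the subspace of those that vanish on $X$, or equivalently on $H=\operatorname{aff}X$. Put
$$\mathcal C=\operatorname{cone}(\{a_t:t\in T\}\cup\{1\}),\qquad \mathcal C_{im}=\operatorname{cone}\{a_t:t\in T_{im}\}=\mathcal C\cap L.$$
Definition 1 asks that $c^\top x-\mathrm{Val}(\mathbf P)\equiv U\bullet\mathcal A(x)$ for some $U\in\mathcal{CP}^p$. The left-hand sides are exactly the affine functions with infimum zero on $X$. Therefore
$$\text{uniform LP duality holds}\iff\mathcal C=\mathcal V(X).\tag{1}$$

Fix $x^*\in\operatorname{relint}X$. If an affine function is non-negative on a convex set and vanishes at a relative interior point, it vanishes on the whole set. In particular, $T(x^*)=T_{im}$.

We shall use the multiplier rule for affine constraints [15, Theorem 28.2]. If $Y$ is convex and the polyhedron $Z=\{x:\ell_i(x)\ge0,\ i=1,\dots,r\}$ meets $\operatorname{relint}Y$, then
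$$\mathcal V(Y\cap Z)=\mathcal V(Y)+\operatorname{cone}\{\ell_1,\dots,\ell_r\}.\tag{2}$$

For each inclusion-minimal support of an immobile index, choose one immobile index with that support. Denote the chosen indices by $\tau(j)$, $j\in J$, and set
$$b_{kj}(x)=e_k^\top\mathcal A(x)\tau(j),\qquad \Omega=\{t\in T:\operatorname{supp}\tau(j)\not\subset\operatorname{supp}t\ \ \forall j\in J\}.$$
The set $\Omega$ is a union of faces of $T$, so it is compact. It is disjoint from $T_{im}$.

The next two statements are variants of results in [7, 8]. The support reduction in the first proof is familiar from the theory of minimal zeros [6].

**Lemma 1.** *All $b_{kj}$ belong to $\mathcal V(X)$. Every $t\in\mathbb R^p_+$ can be written as $t=u+\sum_j\alpha_j\tau(j)$, where $\alpha_j\ge0$, the vector $u$ is zero or a positive multiple of a point of $\Omega$, and $a_t-a_u\in\operatorname{cone}\{b_{kj}\}$.*

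**Proof.** For $x\in X$ and $s>0$,
$$0\le a_{\tau(j)+se_k}(x)=2s\,b_{kj}(x)+s^2a_{e_k}(x).$$
Dividing by $s$ and letting $s\downarrow0$ gives the first claim.

If $\operatorname{supp}\tau(j)\subset\operatorname{supp}t$, take the largest $\alpha$ for which $u=t-\alpha\tau(j)\ge0$. Then $u$ has smaller support than $t$, and
$$a_t-a_u=\alpha\sum_k(t_k+u_k)\,b_{kj}.$$
At most $p$ such steps give the required decomposition. $\Box$

If $t\in T_{im}$, evaluation at $x^*$ shows that $u=0$. Since the supports of the $\tau(j)$ are incomparable, the $\tau(j)$ are precisely the vertices of $\operatorname{conv}T_{im}$, as in [8]. Following that paper, we put
$$M(j)=\{k:b_{kj}\in L\},\qquad X(k,j)=\{x\in X:b_{kj}(x)=0\},$$
$$N(j)=\{k\notin M(j):X(k,j)\ne\emptyset\},\qquad T_{im}(k,j)=\bigcap_{x\in X(k,j)}T(x).$$

**Proposition 1.** *Let $Y=\{x:a_t(x)\ge0\ \forall t\in\Omega\}$ and $Z=\{x:b_{kj}(x)\ge0\ \forall k,j\}$. Then*
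$$X=Y\cap Z,\qquad x^*\in\operatorname{relint}Y,\qquad\mathcal V(Y)\subset\mathcal C+L.\tag{3}$$
*Moreover,*
$$\mathcal V(Y)=\operatorname{cone}(\{a_t:t\in\Omega\}\cup\{1\}),\qquad\mathcal V(X)=\mathcal V(Y)+\operatorname{cone}\{b_{kj}\},\tag{4}$$
*and $L=\operatorname{cone}\{b_{kj}:k\in M(j),\ j\in J\}$.*

**Proof.** Lemma 1 gives $X=Y\cap Z$. Evaluation at $x^*$ is positive on the compact set $\{a_t:t\in\Omega\}\cup\{1\}$. Hence $x^*\in\operatorname{int}Y$, and this set generates a closed cone. By the Farkas lemma for consistent semi-infinite systems [5, Chapter 3], $\mathcal V(Y)$ is the closure of that cone. This proves (3) and the first equality in (4). The second equality is (2). Finally, represent a function of $L$ by (4) and evaluate at $x^*$. Only the terms $b_{kj}$ with $k\in M(j)$ can occur. $\Box$

In this notation, the conditions of [8, Theorem 1] are

**I)** $b_{kj}\in\mathcal C_{im}$ for all $k\in M(j)$, $j\in J$;

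**II)** $b_{kj}\in\operatorname{cone}\{a_t:t\in T_{im}(k,j)\}$ for all $k\in N(j)$, $j\in J$.

By Proposition 1, condition I) says that $\mathcal C_{im}=L$. It therefore holds whenever $\dim X=n$. We also have
$$\mathcal C_{im}=L\iff\{x:f(x)\ge0\ \ \forall f\in\mathcal C_{im}\}=H.\tag{5}$$
Indeed, take $x^*$ as the origin, so that $L$ consists of linear functions. By the bipolar theorem, the right-hand side says that $\operatorname{cl}\mathcal C_{im}=L$. A convex set that is dense in $L$ equals $L$.

## 3 Necessary and sufficient conditions in terms of facets

A *facet* of $X$ is a non-empty face of dimension $\dim X-1$. The set $X$ need not be polyhedral and may have no facets.

Let $\Phi$ be a facet. By the supporting hyperplane theorem, some $f\in\mathcal V(X)\setminus L$ vanishes on $\Phi$. The zero set in $H$ of any such function is $\operatorname{aff}\Phi$. Consequently, any two such functions $f,f'$ satisfy
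$$\Phi=\{x\in X:f(x)=0\},\qquad f'\in\lambda f+L\ \text{ for some }\lambda>0.\tag{6}$$

**Definition 2.** A facet $\Phi$ is *silent* if no mobile index is active on all of $\Phi$. Equivalently, every function of $\mathcal C$ that vanishes on $\Phi$ belongs to $L$.

The first step is to show that, modulo $L$, only facet-defining functions $b_{kj}$ are needed in (4).

**Proposition 2.** *Among the functions defining $Z$, there are $\ell_1,\dots,\ell_r\notin L$, $r\ge0$, such that each $\Phi_i=\{x\in X:\ell_i(x)=0\}$ is a facet and*
$$\mathcal V(X)=\mathcal V(Y)+L+\operatorname{cone}\{\ell_1,\dots,\ell_r\}.\tag{7}$$

**Proof.** Choose an inclusion-minimal subfamily $\ell_1,\dots,\ell_r$ for which
$$X=\{x\in Y\cap H:\ell_i(x)\ge0,\ i=1,\dots,r\}.$$
The set $H$ is described by a basis of $L$ and its negatives, so (2) gives (7).

Fix $i$. By minimality, there is $y\in Y\cap H$ with $\ell_i(y)<0$ and $\ell_{i'}(y)\ge0$ for all $i'\neq i$. In particular, none of the chosen functions lies in $L$, so all of them are positive at $x^*$.

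Let $\bar x$ be the point of the open segment $(x^*,y)$ at which $\ell_i$ vanishes. Then $\bar x\in\operatorname{relint}Y$, and $\ell_{i'}(\bar x)>0$ for $i'\ne i$. Since $H\subset\operatorname{aff}Y$, the set $X$ coincides near $\bar x$ with $\{x\in H:\ell_i(x)\ge0\}$. Hence $\Phi_i$ is a facet. $\Box$

**Proposition 3.** *Let $W\subset\mathcal V(X)$. The equality $\mathcal C+\operatorname{cone}W=\mathcal V(X)$ holds iff*

*(α) $\mathcal C_{im}+\operatorname{cone}(W\cap L)=L$, and*

*(β) for every silent facet, some $w\in W\setminus L$ vanishes on it.*

*Moreover, every silent facet is one of $\Phi_1,\dots,\Phi_r$.*

**Proof.** $\Rightarrow)$ Write a function of $L$ as a sum of an element of $\mathcal C$ and positive multiples of elements of $W$. All summands are non-negative on $X$, so they all vanish there. This gives (α).

Let $\Phi$ be silent, and decompose in the same way a function $f\in\mathcal V(X)\setminus L$ that vanishes on $\Phi$. All summands vanish on $\Phi$, so the summand from $\mathcal C$ lies in $L$. Hence some summand from $W$ lies outside $L$. This gives (β).

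$\Leftarrow)$ Let $\mathcal C_W=\mathcal C+\operatorname{cone}W$. By (α) and (3), this cone contains $L$ and $\mathcal V(Y)$. For each $i$, some function of $\mathcal C_W\setminus L$ vanishes on $\Phi_i$. It comes from $W$ if $\Phi_i$ is silent, and from $\mathcal C$ otherwise. By (6), $\ell_i\in\mathcal C_W$. Now (7) gives $\mathcal C_W=\mathcal V(X)$.

For the last claim, take $W=L\cup\{\ell_1,\dots,\ell_r\}$. The equality holds by (3) and (7), so (β) and (6) apply. $\Box$

**Theorem 1.** *For a consistent system $\mathcal A(x)\in\mathcal{COP}^p$, the following are equivalent:*

*(a) the system yields uniform LP duality;*

*(b) I) holds, and a mobile index is active at every relative boundary point of $X$;*

*(c) I) holds, and $T_{im}(k,j)\ne T_{im}$ for all $k\in N(j)$, $j\in J$;*

*(d) I) holds, and $X$ has no silent facet.*

**Proof.** The equivalence of (a) and (d) follows from (1) and Proposition 3 with $W=\emptyset$.

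Assume (a), so that I) holds, and let $x$ be a relative boundary point. Some $f\in\mathcal V(X)\setminus L$ vanishes at $x$. By (1), $f$ is a positive combination of functions $a_t$ with $t\in T(x)$. Since $f\notin L$, one of these indices is mobile. Thus (b) holds.

Assume (b), and let $k\in N(j)$. A point $x\in\operatorname{relint}X(k,j)$ lies on the relative boundary of $X$, and $T(x)=T_{im}(k,j)$. Thus (c) holds.

By Proposition 3, a silent facet has the form $X(k,j)$ with $k\in N(j)$. For this pair, $T_{im}(k,j)=T_{im}$. Thus (c) implies (d). $\Box$

**Remark 1.** Each inclusion in II) implies $T_{im}(k,j)\ne T_{im}$, because $b_{kj}\notin L$. Conversely, (1) gives II) on restricting a representation of $b_{kj}$ to $X(k,j)$. So Theorem 1 contains [8, Theorem 1], and shows that none of the inclusions in II) has to be verified.

**Corollary 1.** *If $X$ has no facets, then I) alone is equivalent to uniform LP duality. If also $\dim X=n$, then every copositive system with feasible set $X$ yields uniform LP duality.*

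We now measure how far a system is from uniform LP duality. Let $W\subset\mathcal V(X)$ be finite, and append the inequalities $w(x)\ge0$, $w\in W$, as $1\times1$ diagonal blocks. This keeps $X$ and replaces $\mathcal C$ by $\mathcal C+\operatorname{cone}W$. The *defect* of the system is the least $|W|$ for which the enlarged system yields uniform LP duality.

**Theorem 2.** *The number $\sigma$ of silent facets is finite, and the defect equals*
$$\begin{cases}\sigma,&\text{if }\mathcal C_{im}=L,\\ \sigma+n-\dim X-\dim\mathcal C_{im}+1,&\text{otherwise.}\end{cases}\tag{8}$$

**Proof.** Finiteness follows from Proposition 3. Conditions (α) and (β) concern the disjoint sets $W\cap L$ and $W\setminus L$, so we minimize their sizes separately.

By (6), a function of $\mathcal V(X)\setminus L$ vanishes on at most one facet. Hence the least number of functions satisfying (β) is $\sigma$.

If $\mathcal C_{im}=L$, condition (α) needs no functions. Otherwise put
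$$q=\dim L-\dim\mathcal C_{im}=n-\dim X-\dim\mathcal C_{im}.$$
The set $W\cap L$ must be non-empty, and it must positively span the $q$-dimensional space $L/\operatorname{span}\mathcal C_{im}$. So it has at least $q+1$ elements.

To attain this bound, take $g\in\operatorname{relint}\mathcal C_{im}$ and a basis $w_1,\dots,w_q$ of a complement of $\operatorname{span}\mathcal C_{im}$ in $L$. Put $w_0=-g-\sum_{i=1}^q w_i$. The cone $\mathcal C_{im}+\operatorname{cone}\{w_0,\dots,w_q\}$ contains $-g$, and therefore contains $\operatorname{span}\mathcal C_{im}$. It also contains each $-w_i=g+\sum_{i'\ne i}w_{i'}$. Thus it equals $L$. $\Box$

## 4 Equivalent formulations of the criterion

We measure the violation of the constraint by
$$\nu(x)=\min\{\lambda\ge0:\mathcal A(x)+\lambda E\in\mathcal{COP}^p\}=\max\Big\{0,\,-\min_{t\in T}a_t(x)\Big\}.$$
For $\bar x\in X$, the tangent cone $\operatorname{cl}\operatorname{cone}(X-\bar x)$ is contained in the linearized cone
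$$\operatorname{Lin}(\bar x)=\{d:a_t(\bar x+d)\ge0\ \ \forall t\in T(\bar x)\}.$$
The *Abadie constraint qualification* at $\bar x$ says that the two cones coincide.

**Theorem 3.** *For a consistent system $\mathcal A(x)\in\mathcal{COP}^p$, the following are equivalent:*

*(i) the system yields uniform LP duality;*

*(ii) there is $\kappa$ such that, whenever $\mathrm{Val}(\mathbf P)$ is finite, $(\mathbf D)$ has a feasible solution $U$ with this value and with $E\bullet U\le\kappa(\|c\|+|\mathrm{Val}(\mathbf P)|)$;*

*(iii) there is $\kappa$ such that $\operatorname{dist}(x,X)\le\kappa(1+\|x\|)\,\nu(x)$ for all $x\in\mathbb R^n$;*

*(iv) for every $\bar x\in X$, there are $\kappa$ and $\theta>1/2$ such that $\operatorname{dist}(x,X)\le\kappa\,\nu(x)^\theta$ near $\bar x$;*

*(v) there are no $\bar x,d\in\mathbb R^n$ and $\ell\in\mathcal V(X)$ with*
$$\ell(\bar x)=0>\ell(\bar x+d),\qquad\mathcal A(\bar x+sd)+s^2E\in\mathcal{COP}^p\quad\forall s\in[0,1];\tag{9}$$

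*(vi) the Abadie constraint qualification holds at every point of $X$.*

**Proof.** (i)$\Rightarrow$(ii). By Theorem 1, a mobile index $t(i)$ is active on each $\Phi_i$. The set $\Omega'=\Omega\cup\{t(1),\dots,t(r)\}$ is compact and disjoint from $T_{im}$. So there is $\mu>0$ with $a_t(x^*)\ge\mu$ on $\Omega'$.

Let $f(x)=c^\top x-\mathrm{Val}(\mathbf P)$. By (4), (6) and (7),
$$f=\sum_i\alpha_ia_{u(i)}+l,\qquad\alpha_i\ge0,\quad u(i)\in\Omega',\quad l\in L.$$
No positive constant term occurs, because $\inf_Xf=0$. Evaluation at $x^*$ gives $\sum_i\alpha_i\le f(x^*)/\mu$. Hence $\sum_i\alpha_i$ and $\|l\|$ are bounded by a fixed multiple of $\|f\|$.

By I), each element of a fixed basis of $L$, and its negative, has the form $U\bullet\mathcal A(\cdot)$ with $U\in\mathcal{CP}^p$. Thus $l=U'\bullet\mathcal A(\cdot)$ with $U'\in\mathcal{CP}^p$ and $E\bullet U'=O(\|l\|)$. The matrix $U=U'+\sum_i\alpha_iu(i)u(i)^\top$ is as required.

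(ii)$\Rightarrow$(iii). Let $x\notin X$, let $\bar x$ be its projection onto $X$, and take $c=(\bar x-x)/\|\bar x-x\|$. Then $\mathrm{Val}(\mathbf P)=c^\top\bar x$. With $U$ from (ii),
$$\operatorname{dist}(x,X)=-U\bullet\mathcal A(x)\le\nu(x)\,E\bullet U\le\kappa(1+\|\bar x\|)\,\nu(x).$$
It remains to note that $\|\bar x\|\le\|x\|+2\|x^*\|$.

(iii)$\Rightarrow$(iv). Take $\theta=1$.

(iv)$\Rightarrow$(v). Relations (9) give $\bar x\in X$ and $\nu(\bar x+sd)\le s^2$. They also give
$$\operatorname{dist}(\bar x+sd,X)\ge s\,|\ell(\bar x+d)|/\|\nabla\ell\|.$$
This contradicts (iv) as $s\downarrow0$.

(v)$\Rightarrow$(vi). Suppose that $d\in\operatorname{Lin}(\bar x)$ is not in the tangent cone. Separation gives $\ell\in\mathcal V(X)$ with $\ell(\bar x)=0>\ell(\bar x+d)$. The quadratic form of $V=\sum_md_mA_m$ is non-negative on $\mathcal Z=\{t\ge0:a_t(\bar x)=0\}$.

For $t\in T$, put $\rho=\operatorname{dist}(t,\mathcal Z)$. Proposition 4 in the Appendix gives $a_t(\bar x)\ge\mu\rho^2$. Lipschitz continuity on bounded sets gives $t^\top Vt\ge-\Lambda\rho$. Here $\mu,\Lambda>0$ do not depend on $t$. So for $s\ge0$,
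$$a_t(\bar x+sd)\ge\mu\rho^2-s\Lambda\rho\ge-s^2\Lambda^2/(4\mu).$$
After multiplying $d$ by a small positive number, we obtain (9).

(vi)$\Rightarrow$(i). Let $\bar x\in X$ satisfy $T(\bar x)=T_{im}$. Then $\operatorname{Lin}(\bar x)$ contains $H-\bar x$, while the tangent cone is contained in $H-\bar x$. By (vi), both cones equal $H-\bar x$, so $\bar x\in\operatorname{relint}X$. For $\bar x=x^*$, the same equality and (5) give I). Thus condition (b) of Theorem 1 holds. $\Box$

**Remark 2.** The connection between bounded multipliers and Lipschitz error bounds is classical [2]. Their equivalence with (i) and (vi) fails for general cones. The tangentially exposed cone of [16] that is not nice separates the Abadie condition from uniform LP duality. The nice cone of [10] that is not amenable separates uniform LP duality from the Lipschitz error bound.

## 5 On the complexity of recognizing uniform LP duality

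We use three known facts.

**F1** [3]. A symmetric matrix is not copositive iff some principal submatrix has a negative determinant and an entrywise non-negative adjugate. The adjugate of a $1\times1$ matrix is $1$.

**F2** [1, Chapters 13–14]. Consider prenex first-order formulas over the reals with a fixed total number of variables. Such sentences can be decided in polynomial time. Suppose that a formula involves at most $2^D$ integer polynomials, with degrees and coefficient lengths at most $D$. If the set it defines is non-empty, that set contains a point with algebraic coordinates of description length $D^{O(1)}$. The non-zero coordinates of this point have moduli between $2^{-D^{O(1)}}$ and $2^{D^{O(1)}}$.

**F3** [17]. Deciding sentences $\forall\xi\,\exists\eta\ \varphi(\xi,\eta)$, where $\varphi$ is a Boolean formula, is $\Pi_2^{\rm P}$-complete.

Identify $\xi\in\{0,1\}^m$, $m\ge1$, with an integer $i\in K_0=\{0,\dots,2^m-1\}$. Put
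$$K_\varphi=\{i\in K_0:\exists\eta\ \varphi(i,\eta)\},\qquad R=4^m,\qquad B=[-R,R]^2,$$
$$g_i(x)=x_2-2ix_1+i^2=x_2-x_1^2+(x_1-i)^2.$$
The following lemma is proved in the Appendix.

**Lemma 2.** *From $\varphi$ one can compute in polynomial time a copositive quadratic form $h(u)$, $u=(u_0,u_1,\dots)$, and a function $g(x,u)$ that is affine in $x\in\mathbb R^2$ and linear in $u$. Both have integer coefficients, and:*

1. *every non-zero $u\ge0$ with $h(u)=0$ has $u_0>0$, and the functions $g(\cdot,u)/u_0$ arising from such $u$ are exactly the $g_i$, $i\in K_\varphi$;*
2. *if $x\in B$, $\beta\in\{0,1\}$ and $g_i(x)\ge\beta$ for all $i\in K_\varphi$, then $g(x,u)\ge\beta u_0-\sqrt{h(u)}$ for all $u\ge0$.*

**Theorem 4.** *Fix $n\ge2$. Given integer symmetric matrices $A_0,\dots,A_n$ of arbitrary order $p$, it is $\Pi_2^{\rm P}$-complete to decide whether the system $\mathcal A(x)\in\mathcal{COP}^p$ is consistent and yields uniform LP duality. Hardness persists when an interior point of $X$ is given, so that I) holds.*

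**Proof.** *Hardness.* It suffices to treat $n=2$, since further matrices can be taken to be zero. Apply Lemma 2 to a tautology, obtaining $g,h$, and to $\varphi$, obtaining $g',h'$. For $t=(s,u,v)$, define $\mathcal A$ by
$$a_t(x)=\big[s^2+s\,g(x,u)+h(u)\big]+\big[v_0\,g'(x,v)+h'(v)\big].\tag{10}$$
Doubling makes the matrices integral. Taking $v=0$, $h(u)=0$ and $s\downarrow0$ shows that $g_i\in\mathcal V(X)$ for all $i\in K_0$. Let
$$X_0=\{x\in B:\ g_i(x)\ge0\ \ \forall i\in K_0,\quad g_i(x)\ge1\ \ \forall i\in K_\varphi\}.$$
For $x\in X_0$, apply part 2 of the lemma with $\beta=0$ to the first bracket and with $\beta=1$ to the second. This gives
$$a_t(x)\ge\tfrac12\big(s^2+h(u)+v_0^2+h'(v)\big).$$
So $X_0\subset X$, and all points of $X_0$ have the active set $\{t\in T:s=0,\ h(u)=0,\ v=0\}$. On this set $a_t\equiv0$, so it equals $T_{im}$. The point $(0,2)$ is interior to $X_0$.

Suppose that $i\in K_0\setminus K_\varphi$. The point $(i,i^2)$ belongs to $X_0$. It lies on the boundary of $X$, because $g_i$ vanishes there. By Theorem 1(b), uniform LP duality fails.

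Suppose that $K_\varphi=K_0$. The second bracket in (10) shows that $g_i\in\mathcal C$ for all $i\in K_0$. For an immobile index $\tau=(0,u,0)$, the $s$-component of $\mathcal A(x)\tau$ is $g(x,u)/2$, a positive multiple of some $g_i$. Its other components are constants, and they are non-negative by Lemma 1. So all $b_{kj}$ lie in $\mathcal C$, and (4) gives $\mathcal C=\mathcal V(X)$. Hardness now follows from F3.

*Membership.* We show that the complementary problem is in $\Sigma_2^{\rm P}$. By Theorem 3(v), a negative instance has one of two kinds of witness. It is either the constant $\ell=-1\in\mathcal V(X)$, which expresses inconsistency, or a triple $(\bar x,d,\ell)$ with $\ell\in\mathcal V(X)$ satisfying (9).

By F1, the set of such triples is defined by a formula as in F2, with $4n+2$ variables and with $D$ polynomial in the input length. So we can guess an algebraic witness of polynomial length. To verify (9), we quantify universally over the principal submatrices in F1. Each of them is handled in polynomial time by F2.

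It remains to give a polynomial-time checkable certificate that $\ell\in\mathcal V(X)$. Treat the coefficients of $\ell$ as additional variables fixed by their algebraic descriptions. Apply F2 to the set of pairs $(x,\ell(x))$ with $x\in X$ and $\ell(x)<0$. This gives a number $\rho=2^{\rm poly}$, depending only on the lengths of the input and of $\ell$, such that
$$\ell\in\mathcal V(X)\iff X\cap Q=\emptyset,\qquad Q=\{x:\|x\|_\infty\le\rho,\ \ell(x)\le-1/\rho\}.$$
The certificate consists of rational vectors $t(0),\dots,t(n)\ge0$ such that
$$\min_i a_{t(i)}(x)<0\quad\forall x\in Q.\tag{11}$$
Condition (11) implies $X\cap Q=\emptyset$, and F2 checks it in polynomial time.

Conversely, let $X\cap Q=\emptyset$. We may assume that $Q\ne\emptyset$. The number $\varepsilon=\min_Q\nu$ is positive and is definable by a formula as in F2, so $\varepsilon\ge2^{-\rm poly}$. The compact convex sets
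$$\{x\in Q:a_t(x)\ge-\varepsilon/2\},\qquad t\in T,$$
have empty intersection. By Helly's theorem, some $n+1$ of them already have empty intersection. Round the corresponding indices down to polynomially many binary digits. Since $Q\subset[-\rho,\rho]^n$, this can be done while changing each $a_t$ on $Q$ by less than $\varepsilon/2$. The rounded vectors satisfy (11). $\Box$

Thus, unless $\Sigma_2^{\rm P}=\Pi_2^{\rm P}$, uniform LP duality has no certificates of polynomial length that can be verified in polynomial time with a copositivity oracle. This holds even for two variables.

## 6 Examples

**Example 1.** Example 1 of [8] is the system with
$$a_t(x)=(a-x_2)t_1^2-x_1t_2^2-2x_2t_2t_3,\qquad a>0.$$
Here $X=-\mathbb R^2_+$, $L=\{0\}$ and $T_{im}=\{e_3\}$. The mobile index $e_2$ is active on the facet $x_1=0$, while the facet $x_2=0$ is silent. By Theorem 2, the defect is one.

This system also shows that $\theta=1/2$ cannot be allowed in Theorem 3(iv). Let $\|x\|_\infty\le\rho$. The index $e_2$ gives $\nu(x)\ge x_1$. If $x_2>0$, the index $(0,s,1-s)$ with $s=x_2/(2\rho)$ gives $\nu(x)\ge x_2^2/(4\rho)$. Hence
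$$\operatorname{dist}(x,X)\le\nu(x)+2\sqrt{\rho\,\nu(x)},$$
although uniform LP duality fails.

**Example 2.** The defect can be exponentially large even when I) holds. Let $p=2n+2$ and $t=(s,u_0,u^+,u^-)$ with $u^\pm\in\mathbb R^n_+$. Put
$$a_t(x)=s^2+s\big(u_0+x^\top(u^+-u^-)\big)+h,\qquad h=\|u^++u^--u_0e\|^2.$$
Taking $u_0=1$, $u^+\in\{0,1\}^n$, $u^-=e-u^+$ and $s\downarrow0$ shows that feasibility requires $\|x\|_1\le1$. Conversely, if $\|x\|_1\le1$, then $|x^\top(u^+-u^-)|\le u_0+\sqrt h$, and so $a_t(x)\ge(s^2+h)/2$.

Thus $X$ is the cross-polytope, and all its points have the same active set. All $2^n$ facets are silent, and the defect is $2^{p/2-1}$.

For any system, $\sigma$ and $\dim L$ are at most $p|J|\le p2^p$, by Propositions 1 and 3. So the largest defect of a system of order $p$ is $2^{\Theta(p)}$.

**Example 3.** Theorem 1 is false for general linear SIP, and already for cubic forms. For $t\in T\subset\mathbb R^3$, let
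$$a_t(x)=t_1(x_1t_2^2+x_2t_1t_2+x_3t_1^2)+t_3^3(x_1-x_2).$$
Then
$$X=\{x:\ x_1\ge0,\ x_3\ge0,\ -2\sqrt{x_1x_3}\le x_2\le x_1\},\qquad T_{im}=\{e_2\},\qquad L=\{0\}.$$
Every boundary point has a mobile active index:

- if $x_2=x_1$, take $e_3$;
- if $x_3=0$, take $e_1$;
- otherwise $x_1,x_3>0$ and $x_2=-2\sqrt{x_1x_3}$, and we take the normalized vector $(\sqrt{x_1},\sqrt{x_3},0)$.

Nevertheless, the function $x_1\in\mathcal V(X)$ is not in $\mathcal C$. In any representation, the coefficient of $x_3$ forces $t_1=0$ for every index used. This leaves only multiples of $x_1-x_2$ and constants.

## 7 On a relationship with uniform duality for other cones

Let $\mathcal K$ be a closed convex cone in a Euclidean space, with dual cone $\mathcal K^*$. It is *nice* if $F^*=\mathcal K^*+F^\perp$ for every face $F$.

**Definition 3.** The cone $\mathcal K$ is *almost nice* if every face $F$ can be written as $F=G\cap Q$, where $Q$ is a polyhedral cone and $G$ is a closed convex cone with
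$$\operatorname{relint}F\subset\operatorname{relint}G,\qquad G^*\subset\mathcal K^*+F^\perp.$$

**Lemma 3.** *Nice cones, copositive cones and all closed convex cones of dimension at most three, including the exponential cone, are almost nice. Finite products of almost nice cones are almost nice.*

**Proof.** If $\mathcal K$ is nice or $F=\mathcal K$, take $G=F$ and let $Q$ be the whole space. If $F$ is polyhedral, take $G=\operatorname{span}F$ and $Q=F$. This covers all proper faces when $\dim\mathcal K\le3$.

For a face $F$ of $\mathcal{COP}^p$, apply Section 2 to a linear map $\mathcal A$ that parametrizes $\operatorname{span}F$. Take
$$G=\{A:t^\top At\ge0\ \ \forall t\in\Omega\},\qquad Q=\{A\in\operatorname{span}F:A\tau(j)\ge0\ \ \forall j\in J\}.$$
Lemma 1 gives $F=G\cap Q$. The forms in $\operatorname{relint}F$ are positive on $\Omega$, so they lie in $\operatorname{int}G$. Since $G\supset\mathcal{COP}^p$, we have $G^*\subset\mathcal{CP}^p$.

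The faces of a product are products of faces. For these, take the products of the corresponding cones $G$ and $Q$. $\Box$

For a consistent affine system $\mathcal A(x)\in\mathcal K$, define $X$, $H$, $L$ and $x^*$ as before, and put
$$\mathcal C=\{\langle U,\mathcal A(\cdot)\rangle+\gamma:U\in\mathcal K^*,\ \gamma\ge0\},\qquad\mathcal C_{im}=\mathcal C\cap L.$$
Equivalences (1) and (5) hold with the same proofs. A facet $\Phi$ is *silent* if every $U\in\mathcal K^*$ orthogonal to $\mathcal A(\Phi)$ is orthogonal to $\mathcal A(X)$. This is the second form of Definition 2. The defect is defined by appending factors $\mathbb R_+$ to $\mathcal K$.

**Theorem 5.** *A consistent system over an almost nice cone has finitely many silent facets, and its defect is given by (8). In particular, it yields uniform LP duality iff $\mathcal C_{im}=L$ and no facet is silent.*

**Proof.** Let $F$ be the face with $\mathcal A(x^*)\in\operatorname{relint}F$. Then $\mathcal A(X)\subset F$. Take $G,Q$ from Definition 3, and put $Y=\mathcal A^{-1}(G)$, $Z=\mathcal A^{-1}(Q)$. The set $Z$ is a polyhedron, and $X=Y\cap Z$.

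Since $\mathcal A(x^*)\in\operatorname{relint}G$, we have $x^*\in\operatorname{relint}Y$ by [15, Theorem 6.7]. Also, the system $\mathcal A(x)\in G$ satisfies the Slater condition. By the conic duality theorem, every function of $\mathcal V(Y)$ equals $\langle U,\mathcal A(\cdot)\rangle+\gamma$ with $\gamma\ge0$ and $U\in G^*\subset\mathcal K^*+F^\perp$. So $\mathcal V(Y)\subset\mathcal C+L$, and (3) holds.

The proofs of Propositions 2 and 3 and of Theorem 2 use only (3), the convexity of $Y$ and the polyhedrality of $Z$. They therefore apply unchanged. $\Box$

**Remark 3.** Theorem 5 contains the criterion for nice cones in [14, Theorem 1]. Let $z=\mathcal A(x^*)$, and let $\operatorname{dir}(z,\mathcal K)$ be the cone of feasible directions at $z$. Pataki's condition says that this cone and its closure contain the same elements of $\operatorname{span}\{A_0,\dots,A_n\}$.

Both cones are invariant under adding multiples of $z$, so it suffices to consider the vectors $\mathcal A(x)-z$. Such a vector lies in $\operatorname{dir}(z,\mathcal K)$ iff $x\in H$. It lies in the closure, which is $(\mathcal K^*\cap z^\perp)^*$, iff $f(x)\ge0$ for all $f\in\mathcal C_{im}$. By (5), Pataki's condition is exactly $\mathcal C_{im}=L$.

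Nice cones are facially exposed [13], and this rules out silent facets. Indeed, let $\bar x\in\operatorname{relint}\Phi$, and let $F'$ be the smallest face of $\mathcal K$ containing $\mathcal A(\bar x)$. Then $z\notin F'$, since otherwise the segment from $x^*$ to $\bar x$ could be prolonged within $X$. A vector exposing $F'$ is therefore orthogonal to $\mathcal A(\Phi)$ but not to $z$.

## 8 Conclusions

Once condition I) holds, the only obstructions to uniform LP duality of a copositive system are its finitely many silent facets, and each is removed by exactly one linear inequality. This replaces the inclusions II) of [8] by a condition on active indices and gives an exact formula for the defect. It also leads to the equivalence with the Abadie condition and the Lipschitz error bound, and to the exact complexity for each fixed $n\ge2$. The criterion and the formula hold for all almost nice cones, but they fail for copositive cubic forms.

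## A Appendix

The following estimate is a special case of known error bounds for quadratic functions on polytopes [11]. We include a direct proof.

**Proposition 4.** *Let $A\in\mathcal{COP}^p$, $q(t)=t^\top At$ and $\mathcal Z=\{t\ge0:q(t)=0\}$. There is $\mu>0$ such that $q(t)\ge\mu\operatorname{dist}(t,\mathcal Z)^2$ for all $t\ge0$.*

**Proof.** We use induction on $p$, the case $p=1$ being clear. By homogeneity and compactness, it suffices to prove such a bound near each $\tau\in T$. This is immediate if $q(\tau)>0$. So let $q(\tau)=0$. As in Lemma 1, $A\tau\ge0$.

For $t\ge0$ near $\tau$, write $t=\theta\tau+u$, where $\theta=\min\{t_k/\tau_k:\tau_k>0\}$. Then $u\ge0$, and $u_{k_0}=0$ for some $k_0$. As $t\to\tau$, we have $\theta\to1$ and $u\to0$.

Split $u=u'+u''$, with $u'$ supported on $I=\{k\ne k_0:(A\tau)_k=0\}$ and $u''$ supported on $\{k:(A\tau)_k>0\}$. There is $\gamma>0$ such that, for all $t$ near $\tau$,
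$$q(t)=2\theta\,\tau^\top Au''+(2u'+u'')^\top Au''+q(u')\ge\gamma\|u''\|+q(u').$$
Apply the induction hypothesis to the finitely many proper principal submatrices. It gives $z\in\mathcal Z$ supported on $I$ with $q(u')\ge\mu'\|u'-z\|^2$, where $\mu'>0$ is fixed. Since $z^\top A\tau=0$, we have $\theta\tau+z\in\mathcal Z$. Hence, near $\tau$,
$$\operatorname{dist}(t,\mathcal Z)^2\le2\|u''\|^2+2\|u'-z\|^2=O(q(t)).\qquad\Box$$

**Proof of Lemma 2.** We encode binary variables by quadratic penalties, in the manner of Murty and Kabadi [12].

Build a circuit of NAND gates that computes $\varphi(i,\eta)$ and the binary digits of $i^2$. For binary variables, $y_3=\mathrm{NAND}(y_1,y_2)$ holds iff $y_1+y_2+2y_3-y_4=2$ for some binary $y_4$. Write one such equation for each gate, and require the output of $\varphi$ to be $1$. We obtain an integer system $Sy=s_0$, $y\in\{0,1\}^r$, and integer vectors $w_1,w_2$. As $y$ runs over the solutions, the pair $(w_1^\top y,w_2^\top y)$ runs over $(i,i^2)$, $i\in K_\varphi$.

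Let $\Gamma\ge1$ be the sum of the moduli of all entries of $S$, $w_1$ and $w_2$. For $u=(u_0,u^+,u^-)\in\mathbb R^{2r+1}$, put
$$g(x,u)=x_2u_0-2x_1w_1^\top u^++w_2^\top u^+,$$
$$h_0(u)=\|u^++u^--u_0e\|^2+(u^+)^\top u^-+\|Su^+-u_0s_0\|^2,\qquad h=(16R\Gamma^2)^2\,h_0.$$
The non-zero zeros of $h$ in the orthant are the positive multiples of the vectors $(1,y,e-y)$, where $y$ is a solution. This proves part 1.

For part 2, let $u\ge0$ and $\varepsilon=\sqrt{h_0(u)}$. Set $y_l=1$ if $u_l^+\ge u_l^-$, and $y_l=0$ otherwise. We have $\min\{u_l^+,u_l^-\}\le\varepsilon$ and $|u_l^++u_l^--u_0|\le\varepsilon$, so $\|u^+-u_0y\|_\infty\le2\varepsilon$. With $\hat g=x_2-2x_1w_1^\top y+w_2^\top y$, it follows that
$$g(x,u)-\beta u_0\ge u_0(\hat g-\beta)-4R\Gamma\varepsilon.$$

If $y$ is a solution, then $\hat g\ge\beta$. Otherwise $Sy-s_0$ has a non-zero integer entry, and therefore
$$u_0\le\|u_0(Sy-s_0)\|_\infty\le(1+2\Gamma)\varepsilon\le3\Gamma\varepsilon,$$
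while $\hat g-\beta\ge-4R\Gamma$. In both cases,
$$g(x,u)-\beta u_0\ge-16R\Gamma^2\varepsilon=-\sqrt{h(u)}.\qquad\Box$$
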